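\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\pro}{\textsf{qRFT}}
\newcommand{\vote}{\mathsf{vote}}
\newcommand{\com}{\mathsf{commit}}

\title{Exact Bounds for Rational Consensus in Honest Majority:\\ Forking, Censorship and Liveness Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In rational Atomic Broadcast (ABC), $n$ players keep a common ledger while $t$ of them are byzantine and $k\ge1$ are rational. A rational player may gain from (i) forks, (ii) forks and censorship, or (iii) both of these and a halt of the ledger. Srivastava and Gujar gave a partially synchronous protocol for type (i) when $t<n/4$ and $t+k<n/2$. They stated that types (ii) and (iii) cannot be tolerated when $n/3\le t+k<n/2$.

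We determine exactly when each type can be tolerated. We use their payoffs: a permanent attack is worth $G$ to a player who favours it, no rewards are paid, and a provable deviation costs a collateral $L$, charged to the round of the deviation. We require that no rational coalition gains, even with help from the byzantine players and the scheduler. Assume an honest majority, ideal signatures and blocks of unbounded size. Then (1) types (i) and (ii) can be tolerated if and only if $3t+k<n$ or $(n-3t)L\ge kG$, and (2) type (iii) can be tolerated if and only if $3t+3k<n$ or $(n-3t-2k)L\ge kG$. Both earlier impossibility statements therefore fail in part of their range. One protocol, \pro, attains these bounds deterministically in partial synchrony, and with an ideal common coin in asynchrony. Finally, in partial synchrony without a coin and with enough collateral, all Nash equilibria can also be made secure if and only if $n>3t+2k-2$ in case (1), and $n>3t+2k$ in case (2).
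\end{abstract}

\noindent\textbf{Keywords:} atomic broadcast, rational players, accountability, censorship, collateral

\section{Introduction}

\emph{Atomic Broadcast} (ABC) asks $n$ players to agree on a growing sequence of blocks. In a partially synchronous network it tolerates $t$ byzantine players exactly when $t<n/3$~\cite{DLS}. Blockchain validators usually deviate for profit, so one may hope to tolerate, in addition, $k$ \emph{rational} players who collude with the byzantine ones only when it pays. This problem is called Rational Consensus (RC).

Srivastava and Gujar~\cite{SG} classify rational players by a type $\theta$. Type $1$ gains from a fork, type $2$ also gains from censorship, and type $3$ also gains when the ledger halts. Their main theorem~\cite[Theorem 5]{SG} states that the protocol \textsf{pRFT} achieves RC for $\theta=1$, $t<n/4$ and $t+k<n/2$. For $\theta=2,3$ they state that RC is impossible when $n/3\le t+k<n/2$~\cite[Theorems 1, 2]{SG}. They leave open the gap between their guarantees and their impossibilities.

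Other protocols tolerate larger coalitions that seek a fork~\cite{MNR,SNARE,STAKE}. We know of no earlier protocol in this model that passes $t+k=n/3$ when the coalition also seeks censorship or a halt. We give one, and we prove that its resilience and its collateral are both optimal.

\subsection*{Our Approach}
Abstention cannot be punished, because it looks like network delay. Signing conflicting messages can be punished. We therefore make quorums so small that no coalition which wants a halt can cause one, and we leave forks to the collateral. Every block must also contain the pending transactions of a whole quorum. A coalition can then censor only by halting, which a player of type $2$ dislikes.

Suppose that at most $s$ of the rational players have type $3$. Define
\begin{equation}\label{eq:lm}
\ell=\begin{cases}t & \text{if } s=0,\\ t+\min\{k,\,2s-1\} & \text{if } s\ge1,\end{cases}
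\qquad\qquad m=n-t-2\ell .
\end{equation}
Here $\ell$ is the largest number of players who may abstain together at a profit, since $s$ players of type $3$ can pay $s-1$ others to join them. Two quorums of size $n-\ell$ share at least $t+m$ players, so a fork exposes at least $m$ rational players. We show that no protocol does better. Table~\ref{tab:bounds} displays the cases $s=0$ and $s=k$.

\begin{table}[t]
\centering\small
\begin{tabular}{c|ccc}
\toprule
Type & Stated in~\cite{SG} & No collateral & Enough collateral\\
\midrule
$\theta=1$ & possible for $t<n/4$ & $3t+k<n$ (cf.~\cite{MNR}) & $3t<n$ (cf.~\cite{STAKE})\\
$\theta=2$ & impossible for $t+k\ge n/3$ & $\boldsymbol{3t+k<n}$ & $\boldsymbol{3t<n}$\\
$\theta=3$ & impossible for $t+k\ge n/3$ & $3t+3k<n$ (cf.~\cite{DLS,SG}) & $\boldsymbol{3t+2k<n}$\\
\bottomrule
\end{tabular}
\caption{Bounds for RC when $t+k<n/2$. The last two columns are exact by Theorem~\ref{thm:main}, and the bold entries are new. Where collateral is needed, the least sufficient amount is $kG/m$.}
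\label{tab:bounds}
\end{table}

\subsection{Our Contributions}
The results hold in the model of Sections~\ref{sec:prelim} and~\ref{sec:model}, which has ideal signatures, unbounded blocks and no rewards. A permanent attack is worth $G$ to a player who favours it, and a Proof-of-Fraud costs $L$ in the round of the offence. Let $h=n-t-k\ge2$ and $k\ge1$.
\begin{itemize}[leftmargin=12pt]
\item[-] RC against coalitions with side payments is possible if and only if
\[
h>\ell\qquad\text{and}\qquad \bigl(m>k\ \text{ or }\ mL\ge kG\bigr)
\]
(Theorem~\ref{thm:main}). An honest majority implies $h>\ell$. The theorem holds in partial synchrony, and in asynchrony with a common coin.
\item[-] The whole range of \textsf{pRFT} satisfies $3t+k<n$. On this larger range our protocol \pro\ also tolerates type $2$, and it needs no collateral.
\item[-] For an honest majority in partial synchrony without a coin, all insecure Nash equilibria can be removed, given enough collateral, exactly when $n>3t+2k-2$ for types $1,2$, and exactly when $n>3t+2k$ for types $1,2,3$ (Theorem~\ref{thm:allNE}).
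\item[-] When $3(t+k-1)\ge n$, no protocol makes honesty dominant against all history-dependent strategies (Theorem~\ref{thm:dom}). This is why we use the two guarantees above.
\end{itemize}
For example, $t=0.05n$ byzantine players and $k=0.4n$ players of type $3$ can be tolerated with $L=8G$, and with no smaller collateral.

\section{Related Work}

\paragraph{Byzantine Agreement.} Our lower bounds build on the partition argument of Dwork, Lynch and Stockmeyer~\cite{DLS}. Flexible BFT~\cite{MNR} and multi-threshold BFT~\cite{MR} separate the thresholds for safety and liveness. For players who attack only safety they give $3t+k<n$, and we claim no novelty for this bound when $\theta=1$. The bound $n>3t+2k$ is known for $k$ players who can only crash~\cite{BC}; see also~\cite{Basilic}. Players of type $3$ may deviate in any way.

\paragraph{Atomic Broadcast.} The components of \pro\ come from earlier protocols. Skipping a view by a certificate that conflicts with its decision is the idea of Simplex~\cite{Simplex}. Running all proposers in parallel and electing one afterwards is from~\cite{VABA}. Blocks made of a quorum of signed inputs appear in~\cite{CKPS}; such inputs are now called inclusion lists. Accountable consensus is developed in~\cite{Polygraph}, and the trade-off between liveness and the number of exposed players in~\cite{NTT}. Our contribution is to show that these components, with the quorum given by~\eqref{eq:lm}, solve the rational problem optimally. Accountable liveness~\cite{LNRZ} instead identifies the players who halt the ledger, which needs timing assumptions stronger than partial synchrony.

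\paragraph{Rational Agreement.} The closest work is~\cite{SG}, whose types and payoffs we use. Robustness against rational and byzantine coalitions is due to~\cite{ADGH}, and deterrence by exposure underlies covert security~\cite{AL}. TRAP~\cite{TRAP}, SNARE~\cite{SNARE} and STAKE~\cite{STAKE} prevent forks by paying colluders to betray their coalition. STAKE does so over repeated rounds with $\lfloor n/3\rfloor+1$ honest players. Their rational players profit from double spending and not from a halt. Their deposits can be smaller than ours because they rely on betrayal, and in STAKE on network partitions being hard to create. Our coalitions act as one and control the scheduler. Participation rewards are used against censorship in synchronous networks in~\cite{ASS}, and against unilateral deviations in~\cite{WYF}. Collateral may fail to deter when gains are unbounded~\cite{CoBRA} or penalties can be escaped~\cite{BLR,CL}. The payoffs of~\cite{SG} exclude both cases. If penalties cannot be enforced, our theorem applies with $L=0$.

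\section{Preliminaries}\label{sec:prelim}

\subsection{Ledgers and Rounds}
The players are $1,\dots,n$. They receive \emph{transactions}, drawn from a countably infinite set, as inputs over time. Each player outputs at most one block for each \emph{round} $r=0,1,\dots$, in this order and irrevocably. A block carries a finite set of transactions of any size. A player enters round $0$ at time $0$, after receiving its initial inputs. It enters round $r+1$ when it outputs its block for round $r$. Only finitely many events occur in any bounded time interval.

\subsection{Cryptographic and Network Preliminaries}
\paragraph{Signatures.} Signatures are ideal. They are transferable, and those of a player who follows the protocol cannot be forged. Players may use private randomness.

\paragraph{Network Settings.} Channels are reliable and authenticated. In \emph{partial synchrony}, a message sent at time $x$ arrives by $\max\{x,\mathrm{GST}\}+\Delta$, where GST is finite and unknown, and players have accurate timers. Our protocol need not know $\Delta$, and our lower bounds hold even if it is known. In \emph{asynchrony}, messages are only guaranteed to arrive eventually.

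\paragraph{Common Coin.} Where stated, we assume an ideal threshold coin (see~\cite{CKS}). Once requests for a given name have arrived from $q$ distinct players, a trusted party draws a fresh uniform element of $\{1,\dots,n\}$ and sends it to everyone. The protocol chooses $q$. The adversary learns the value when it is drawn. Requests and replies are delayed like other messages.

\section{Our Model}\label{sec:model}

\subsection{The Game}
\paragraph{Players.} Before the execution, the players are divided into a byzantine set $T$, a rational set $K$ and an honest set $H$. The protocol does not know this division. Honest players follow the protocol. The \emph{adversary} controls $T$, the inputs and the message delays. Rational players may use any strategy, and may talk to each other and to the adversary over a private side channel. A \emph{follower} is any player who follows the protocol.

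\paragraph{System States.} We make the four states of~\cite{SG} precise as follows. Given a complete execution, the state $\sigma(r)$ of round $r$ is the first of these that applies.
\begin{itemize}[leftmargin=12pt]
\item $\sigma_{Fork}$: two honest players output different blocks for some round $r'\le r$.
\item $\sigma_{NP}$ (no progress): some honest player never outputs a block for round $r$.
\item $\sigma_{CP}$ (censorship): some transaction reached each honest player as an input before that player entered round $r$, but is absent from their blocks $0,\dots,r$.
\item $\sigma_0$: none of the above.
\end{itemize}
An execution is \emph{secure} if every round is in state $\sigma_0$. A secure execution has all the properties required in~\cite[Definitions 1--3]{SG}: validity (with transactions as values), agreement, strict ordering with $c=0$, eventual liveness and censorship resistance.

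\paragraph{Utility Structure.} Each rational player $i$ has a type $\theta_i\in\{0,1,2,3\}$. For a constant $\alpha>0$, the payoff $f(\sigma,\theta)$ is that of~\cite{SG}:
\[
\begin{array}{c|rrrr}
 & \sigma_{NP} & \sigma_{CP} & \sigma_{Fork} & \sigma_0\\\hline
\theta=3 & \alpha&\alpha&\alpha&0\\
\theta=2 & -\alpha&\alpha&\alpha&0\\
\theta=1 & -\alpha&-\alpha&\alpha&0\\
\theta=0 & -\alpha&-\alpha&-\alpha&0
\end{array}
\]
Every player deposits $L\ge0$. The protocol specifies which data form a \emph{Proof-of-Fraud} (PoF) against player $i$ for round $r$. Player $i$ is \emph{convicted} if an honest player ever holds a PoF against it. Let $r_i$ be the least round of such a PoF, with $r_i=\infty$ if there is none. For a discount factor $\delta\in(0,1)$, set
\[
U_i=\sum_{r\ge0}\delta^r f(\sigma(r),\theta_i)-\delta^{r_i}L,
\qquad\qquad G=\frac{\alpha}{1-\delta}.
\]
As in~\cite{SG}, the penalty enters the utility of the round of the deviation. A deposit can be lost only once.

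\subsection{Threat Model}
In the threat model $(t,k,s)$ we have $|T|\le t$ and $|K|\le k$, and at most $s$ rational players have type $3$. Throughout, $k\ge1$, $0\le s\le k$ and $h=n-t-k\ge2$. The numbers $\ell$ and $m$ are given by~\eqref{eq:lm}. The model $\theta=3$ of~\cite{SG} is $s=k$, and the model $\theta=2$ is $s=0$. For $s=0$ our lower bounds use only players of type $1$, so they apply to $\theta=1$ too.

\subsection{Equilibrium \& Incentive Compatibility}
\begin{definition}[Robustness]
A protocol $\Pi$ is \emph{robust} if the following hold for all $T$, $K$ and types allowed by the threat model, and for every adversary.
\begin{enumerate}[label=(R\arabic*)]
\item If $K$ follows $\Pi$, the execution is almost surely (a.s.) secure.
\item Whatever $K$ does, a.s.\ no follower is convicted.
\item If $C\subseteq K$ uses any joint strategy and $K\setminus C$ follows $\Pi$, then $\mathbb E\sum_{i\in C}U_i\le0$.
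\end{enumerate}
\end{definition}
By (R1) and (R2), every rational player gets $0$ when all of them follow $\Pi$. So (R3) says that no coalition gains, even with side payments among its members.

Robustness does not exclude other equilibria, a concern raised in~\cite{SG}. Fixing $T$, $K$, the types and the adversary defines a game among the rational players. We call a Nash equilibrium of this game \emph{secure} if its execution is a.s.\ secure.

\subsection{Impossibilities}\label{sec:imp}
In this subsection $\Pi$ is any protocol, possibly randomized, that satisfies (R1) and (R2). It may use the coin unless we say otherwise. All our schedules are partially synchronous, so the results also hold in asynchrony.

\begin{claim}[Abstention looks like delay]\label{cl:delay}
Let $S,D$ be disjoint sets with $|D|\le t$. Suppose that $S$ does nothing, $D$ acts arbitrarily and the remaining players follow $\Pi$. Suppose that every message takes time $\Delta$, and that every player's only input is an initial transaction $a$. Then a.s.\ the remaining players never output different blocks for the same round, never output a round-$0$ block without $a$, and never hold a PoF against a member of $S$.
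\end{claim}
\begin{proof}
Otherwise one of these events has positive probability by some finite time $z$. Consider the run with $T=D$ and $K=\emptyset$ in which $S$ follows $\Pi$, but its messages are held until $\mathrm{GST}>z$. Up to time $z$ the remaining players have the same distribution of views in both runs. This contradicts (R1) or (R2).
\end{proof}

Write $E(S,a)$ for the run of Claim~\ref{cl:delay} with $D=\emptyset$. Call $S$ \emph{dispensable} if, for every $a$, a.s.\ all players outside $S$ output a round-$0$ block in $E(S,a)$. By Claim~\ref{cl:delay}, this block contains $a$.

\begin{claim}\label{cl:disp}
If $\Pi$ is robust, every set $S$ with $|S|\le\ell$ is dispensable.
\end{claim}
\begin{proof}
If $|S|\le t$, apply (R1) with $T=S$ and $K=\emptyset$. Otherwise let $c=|S|-t$, so that $1\le c\le\min\{k,2s-1\}$. Divide $S$ into $T$ and $K$ with $|T|=t$ and $|K|=c$. Give type $3$ to $\min\{c,s\}$ members of $K$, which is more than $c/2$, and type $1$ to the others. Every state other than $\sigma_0$ then pays $K$ at least $\alpha$ in total. By Claim~\ref{cl:delay}, a.s.\ no member of $K$ is convicted in $E(S,a)$. Hence (R3) forces round $0$ to be in state $\sigma_0$ a.s.
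\end{proof}

We use the following fact several times. If $X$ is a random finite set of transactions, then
\begin{equation}\label{eq:fresh}
\inf_b\Pr[b\in X]=0 .
\end{equation}
Indeed, along an enumeration $b_1,b_2,\dots$ the indicator of $b_j\in X$ tends to $0$ pointwise, and dominated convergence applies.

\begin{claim}[Partition]\label{cl:split}
Let $A,B$ be disjoint dispensable sets, and let $M$ consist of all other players. Let $p\in A$, $p'\in B$ and $\varepsilon>0$. There are inputs, a schedule and a strategy of $M$ such that, when $A\cup B$ follows $\Pi$, the players $p$ and $p'$ output different round-$0$ blocks with probability at least $1-\varepsilon$.
\end{claim}
\begin{proof}
Fix $a$. By~\eqref{eq:fresh}, choose $b$ that lies in the round-$0$ block of $p$ in $E(B,a)$ with probability at most $\varepsilon/3$. Choose $z$ such that $p$ in $E(B,a)$, and $p'$ in $E(A,b)$, each output by time $z$ with probability at least $1-\varepsilon/3$.

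Give $a$ to $A$ and $b$ to $B$, and hold all messages between $A$ and $B$ until $\mathrm{GST}>z$. Each member of $M$ runs two copies of $\Pi$. The first copies carry out $E(B,a)$ with $A$, and the second copies carry out $E(A,b)$ with $B$. Until time $z$, a coin value is delivered to each side only when it would have arrived in that side's own run. Each side then has the distribution of its own run up to time $z$. By a union bound, with probability at least $1-\varepsilon$ both players output, and only the block of $p'$ contains $b$.
\end{proof}

\begin{theorem}[Necessary conditions]\label{thm:lower}
If $\Pi$ is robust in the threat model $(t,k,s)$, then $h>\ell$, and either $m>k$ or $mL\ge kG$.
\end{theorem}
\begin{proof}
\emph{Step 1: $h>\ell$.} Otherwise take a set $S$ of $h$ players, which is dispensable by Claim~\ref{cl:disp}, and take $p\notin S$. Fix $a$. By~\eqref{eq:fresh} there are $b$ and $z$ such that in $E(S,a)$, with positive probability, $p$ outputs by time $z$ a round-$0$ block without $b$. Now let everyone follow $\Pi$, give $b$ to $S$ and $a$ to the others, and hold the messages of $S$ until after $z$. By (R1) with $T=K=\emptyset$, with positive probability all players output a round-$0$ block without $b$. The same run is allowed with $H=S$. There this event puts round $0$ in state $\sigma_{CP}$, contradicting (R1).

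\emph{Step 2: $m\ge1$.} If $\ell=0$, then $t=0$ and $m=n>k$, and the proof is complete. So let $\ell\ge1$, and suppose that $m\le0$. Choose disjoint nonempty sets $A,B$, each of size at most $\ell$, with $|A|+|B|=\min\{n,2\ell\}$. The remaining set $M$ has at most $t$ players. Claims~\ref{cl:disp} and~\ref{cl:split}, with $T=M$ and $K=\emptyset$, contradict (R1).

\emph{Step 3: if $1\le m\le k$, then $mL\ge kG$.} Fix $T$ of size $t$, a set $K$ of $k$ players of type $1$, and two honest players $p,p'$. The adversary draws a uniformly random $m$-element set $K'\subseteq K$ and announces it to $K$. Put $M=T\cup K'$. Exactly $2\ell$ players remain. Divide them into $A\ni p$ and $B\ni p'$, each of size $\ell$. The set $M$ runs the attack of Claim~\ref{cl:split}, and $K\setminus K'$ follows $\Pi$.

With probability at least $1-\varepsilon$, every round is in state $\sigma_{Fork}$. By (R2), a member of $K$ is convicted only if it lies in $K'$, which has probability $m/k$. So every $i\in K$ has
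\[
\mathbb E\,U_i\ \ge\ (1-2\varepsilon)G-\frac mk L .
\]
If $mL<kG$, this is positive for small $\varepsilon$, contradicting (R3).
\end{proof}

When $s=0$ or $s=k$, every member of the coalitions used above gains individually. In these cases the lower bound does not rely on side payments.

The next two theorems limit stronger notions of incentive compatibility. They are proved in Appendices~\ref{app:ne} and~\ref{app:dom}.

\begin{theorem}[An insecure equilibrium]\label{thm:badNE}
Let $t+k<n/2$ and $n\le3t+2k-2$. Let $\Pi$ satisfy (R1) and (R2) and use no common coin. For every $L$ there are $T$, a set $K$ of players of type $1$, and an adversary for which abstention by all of $K$ is a Nash equilibrium in which a.s.\ every round is in state $\sigma_{NP}$.
\end{theorem}

This range meets that of \textsf{pRFT}, for instance at $n=13$ and $t=k=3$.

\begin{theorem}[No dominant strategy]\label{thm:dom}
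Let $3(t+k-1)\ge n$, and let $\Pi$ satisfy (R1) and (R2). For every $L$ there are $T$, $K$, a player $i\in K$ of type $1$, and strategies of the adversary and of $K\setminus\{i\}$ to which following $\Pi$ is not a best response for $i$.
\end{theorem}

\section{\pro: Rational Consensus Protocol}

The protocol \pro\ (quorum-tuned Rational Fault Tolerance) has an integer parameter $0\le d<n/2$ and uses quorums of size $q=n-d$. The main theorem takes $d=\ell$.

\subsection{Protocol}
We describe one round $r$. It has \emph{views} $v=1,2,\dots$. A view has one or more \emph{lanes}, each named after the player who owns it. One lane owner is the \emph{leader} $\lambda_v$.
\begin{itemize}[leftmargin=12pt]
\item In \emph{timer mode}, used in partial synchrony, $\lambda_v=1+((r+v)\bmod n)$ owns the only lane.
\item In \emph{coin mode}, used in asynchrony, every player owns a lane, and $\lambda_v$ is the coin named $(r,v)$.
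\end{itemize}
Lane $j$ of view $v$ has two \emph{slots}, $(r,v,j,\vote)$ and $(r,v,j,\com)$. To sign a value in a slot is to sign the pair of slot and value. A \emph{certificate} consists of the signatures of $q$ distinct players on one value in one slot. Messages carry the following objects.
\begin{itemize}[leftmargin=12pt]
\item A \emph{block} is a set of $q$ transaction lists, signed for round $r$ by distinct players. It carries the union of these lists. The symbol $\bot$ is not a block.
\item A \emph{$v$-ticket} for a block $x$ is a sequence $(x,Q_1,\dots,Q_{v-1})$. Each $Q_w$ is either a certificate for $x$ in $(r,w,\lambda_w,\vote)$ or a certificate for $\bot$ in $(r,w,\lambda_w,\com)$.
\item A \emph{prepared bundle} for $(v,j,x)$ is a $v$-ticket for $x$ followed by a certificate for $x$ in $(r,v,j,\vote)$. If $j=\lambda_v$, it is a $(v+1)$-ticket.
\item A \emph{finished bundle} for $(v,j,x)$ is such a prepared bundle followed by a certificate for $x$ in $(r,v,j,\com)$. If $j=\lambda_v$, it is called a \emph{decision proof} for $x$.
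\end{itemize}
A broadcast is sent to all players, including the sender. A player stores each message until it has entered the message's round and knows the coins needed to check it. Invalid messages are ignored. While a player is in round $r$, the rules of \emph{all} its views stay active. Each rule fires at most once for each view and lane, and each view is entered at most once.

\paragraph{List Phase.} On entering round $r$, sign and broadcast the list of all your input transactions that are not in your earlier blocks. On holding lists from $q$ players, form a block and enter view $1$ with it as the ticket.

\paragraph{Propose Phase.} On entering view $v$ with a ticket, broadcast that ticket as your \emph{proposal} for $v$. In timer mode, also start a timer of $v$ time units for this view. On receiving any player's proposal for a view that you have not entered, enter the view with that ticket.

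\paragraph{Vote Phase.} On receiving from a lane owner $j$ its first proposal for $v$, with block $x$, sign $x$ in $(r,v,j,\vote)$ and send the signature to $j$. When $j$ has $q$ such signatures for its own proposal, it broadcasts the prepared bundle.

\paragraph{Commit Phase.} On receiving from $j$ a prepared bundle for $(v,j,x)$, sign $x$ in $(r,v,j,\com)$ and send the signature to $j$, unless you have already signed in that slot. When $j$ has $q$ such signatures, it broadcasts the finished bundle.

\paragraph{Decide Phase.} On first holding a decision proof for round $r$, broadcast it, output its block and enter round $r+1$.

\subsection{View Change}
\begin{enumerate}[leftmargin=16pt]
\item In timer mode, \emph{close} view $v$ when its timer expires. In coin mode, request the coin $(r,v)$ once you hold finished bundles for $q$ distinct lanes of view $v$, and close $v$ when the coin arrives.
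\item On closing $v$, check whether you have signed a block in $(r,v,\lambda_v,\com)$. If so, enter view $v+1$ with the prepared bundle on which you signed. If not, sign $\bot$ in that slot and broadcast the signature.
\item If you have entered $v$ and hold a certificate for $\bot$ in $(r,v,\lambda_v,\com)$, append it to your $v$-ticket and enter view $v+1$ with the result.
\end{enumerate}

These rules give progress even in executions where agreement fails.

\begin{claim}[Progress]\label{cl:progress}
In either mode, if all players outside a fixed set of size at most $d$ follow \pro, then a.s.\ each of them outputs a block in every round.
\end{claim}
The proof is in Appendix~\ref{app:progress}.

\subsection{Discussion}
\subsubsection{Accountability and Proof-of-Fraud}
A PoF against $i$ for round $r$ is a pair of signatures by $i$ on different values in one slot of round $r$. Players look for such pairs in all messages they receive, including those of past rounds. A follower signs at most once in each slot, so it is never convicted.

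\begin{claim}[Accountability]\label{cl:acc}
Two decision proofs for different blocks in round $r$ together contain PoFs for round $r$ against at least $n-2d$ players.
\end{claim}
\begin{proof}
Let the proofs be for $x$ in view $u$ and for $y\ne x$ in view $v\ge u$. The first contains certificates for $x$ in both $(r,u,\lambda_u,\vote)$ and $(r,u,\lambda_u,\com)$. If $v=u$, the second contains a certificate for $y$ in the first of these slots. If $v>u$, the entry $Q_u$ of its ticket is a certificate for $y$ in the first slot or for $\bot$ in the second. In every case one slot has certificates for two different values. These have at least $2q-n=n-2d$ signers in common.
\end{proof}

\subsubsection{Message Complexity}
Consider a round in timer mode in which everyone follows the protocol and no timer expires. Only view $1$ is entered, so $O(n^2)$ messages are sent, each with $O(n)$ signatures. For signatures of $\kappa$ bits, these take $O(\kappa n^3)$ bits in total. In later views, tickets grow by one certificate per view.

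\section{Analysis of \pro}

We first list the outcomes that a coalition can bring about. We then bound its utility in each of them. Put $\mu=n-t-2d$. Everything below up to Theorem~\ref{thm:main} holds in both modes.

\begin{claim}\label{cl:outcomes}
Let $d<h$ and $\mu\ge1$. Let $C\subseteq K$, and suppose that $K\setminus C$ follows \pro. Every execution is of one of three kinds.
\begin{enumerate}[label=(\alph*)]
\item It is secure.
\item For some $r$, the state is $\sigma_0$ before round $r$ and $\sigma_{NP}$ from round $r$ on.
\item For some $r$, the state is $\sigma_0$ before round $r$ and $\sigma_{Fork}$ from round $r$ on, and at least $\mu$ players $i\in C$ have $r_i\le r$.
\end{enumerate}
If $|T|+|C|\le d$, then (b) has probability $0$.
\end{claim}
\begin{proof}
Suppose that the execution is not secure, and let $r$ be the first round not in state $\sigma_0$. All honest players enter round $r$ with the same earlier blocks.

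The state is not $\sigma_{CP}$. Indeed, a block of round $r$ contains lists from $q=n-d>t+k$ players, so it contains the list of some honest player $j$. A transaction given to $j$ before it entered round $r$ is in that list or in an earlier block.

Suppose that the state is $\sigma_{NP}$. If one honest player output a block for round $r$, its decision proof would make all honest players output one. So none does, and (b) holds.

Suppose that the state is $\sigma_{Fork}$. Then all later rounds are in this state too. Two honest players broadcast decision proofs for different blocks of round $r$, and every honest player receives both. By Claim~\ref{cl:acc}, at least $n-2d$ players are convicted for round $r$. They all lie in $T\cup C$, so at least $\mu$ lie in $C$, and (c) holds.

The last statement follows from Claim~\ref{cl:progress}.
\end{proof}

\begin{lemma}\label{lem:robust}
Suppose that $\ell\le d<h$, and that $\mu>k$ or $\mu L\ge kG$. Then \pro\ with parameter $d$ is robust in the threat model $(t,k,s)$.
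\end{lemma}
\begin{proof}
Either hypothesis on $\mu$ gives $\mu\ge1$, and hence $d<n/2$. Property (R2) holds because followers sign at most once in each slot. For (R1), apply Claim~\ref{cl:outcomes} with $C=\emptyset$. Kind (c) cannot occur, and kind (b) has probability $0$ because $t\le d$.

For (R3), we show that $\sum_{i\in C}U_i\le0$ a.s. In kind (a) this is immediate.

Kind (b) has probability $0$ unless $|C|>d-t\ge\ell-t$. We claim that then $|C|\ge2s$. This is trivial for $s=0$. For $s\ge1$ it follows from $k\ge|C|>\min\{k,2s-1\}$. So each round in state $\sigma_{NP}$ pays $C$ at most $\alpha s-\alpha(|C|-s)\le0$ in total.

In kind (c) we have $\mu\le|C|\le k$, so $\mu L\ge kG$ by hypothesis. Each member of $C$ receives at most $\delta^rG$ from the states, and at least $\mu$ members lose at least $\delta^rL$. Therefore
\begin{equation}\label{eq:fork}
\sum_{i\in C}U_i\le\delta^r(kG-\mu L)\le0 .
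\end{equation}
This proves (R3).
\end{proof}

\begin{theorem}[Main theorem]\label{thm:main}
Let $k\ge1$, $0\le s\le k$, $h=n-t-k\ge2$ and $L\ge0$, and define $\ell,m$ by~\eqref{eq:lm}. In partial synchrony, a robust protocol for the threat model $(t,k,s)$ exists if and only if
\[
h>\ell\qquad\text{and}\qquad\bigl(m>k\ \text{ or }\ mL\ge kG\bigr).
\]
The same holds in asynchrony with a common coin. When the conditions hold, \pro\ with $d=\ell$ is robust. In partial synchrony it is deterministic.
\end{theorem}
\begin{proof}
Necessity is Theorem~\ref{thm:lower}. Sufficiency is Lemma~\ref{lem:robust} with $d=\ell$, for which $\mu=m$.
\end{proof}

If $t+k<n/2$, then $h>t+k\ge\ell$. Moreover, $m=n-3t$ for $s=0$ and $m=n-3t-2k$ for $s=k$. This gives the conditions in the abstract and in Table~\ref{tab:bounds}.

\paragraph{Comparison with \textsf{pRFT}.} If $t<n/4$ and $t+k<n/2$, then $3t+k<n$. Whenever $3t+k<n$, $s=0$ and $d=t$, kind (c) of Claim~\ref{cl:outcomes} cannot occur. So even with $L=0$, each rational player has $U_i\le0$ in every execution, whatever the others do, and $U_i<0$ in every insecure one. This comparison with the honest payoff $0$ is the inequality that~\cite[Lemma 4]{SG} derives for $\theta=1$ and calls dominant strategy incentive compatibility. Theorem~\ref{thm:dom} shows that, once $3(t+k-1)\ge n$, no protocol strengthens it to dominance against all strategies.

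\paragraph{The earlier impossibilities.} Take $n=10$, $t=1$ and $k=3$, which lies in the range of~\cite[Theorems 1, 2]{SG}. Theorem~\ref{thm:main} gives a robust protocol for $\theta=2$ with $L=0$, and for $\theta=3$ with $L=3G$. The argument in~\cite{SG} for $\theta=3$ infers that a quorum larger than $n/2$ needs a member of $K\cup T$. This fails when the honest players alone form a quorum. The argument for $\theta=2$ assumes that a colluding leader can choose the transactions in its block. Our theorem confirms their conclusion for $\theta=3$ when $L=0$.

\medskip
With smaller quorums, \pro\ has no insecure equilibrium at all.

\begin{theorem}[All equilibria secure]\label{thm:allNE}
Let $k\ge1$ and $t+k<n/2$, and consider partial synchrony without a coin. Let the rational players have types in $\{1,\dots,\theta\}$. There are a collateral $L$ and a robust protocol all of whose Nash equilibria, against every adversary, are secure if and only if
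\[
n>3t+2k-2\quad\text{for }\theta\in\{1,2\},\qquad\qquad n>3t+2k\quad\text{for }\theta=3 .
\]
\end{theorem}
\begin{proof}
Necessity follows from Theorem~\ref{thm:badNE} for $\theta\le2$, and from Theorem~\ref{thm:lower} with $s=k$ for $\theta=3$. Neither proof uses type $0$.

For sufficiency, take $d=t+k-1$ if $\theta\le2$, and $d=t+k$ if $\theta=3$. Then $\ell\le d<h$ and $\mu\ge1$. Take any $L>kG/\mu$. By Lemma~\ref{lem:robust}, \pro\ is robust.

Fix an adversary and a Nash equilibrium. Suppose that some $i\in K$ switches to following the protocol. At most $t+k-1\le d$ players then deviate, so the execution is a.s.\ of kind (a) or (c). Player $i$ is not convicted and has type at least $1$, so it gets at least $0$. Hence every rational player has $\mathbb E\,U_i\ge0$ in the equilibrium.

Now apply Claim~\ref{cl:outcomes} to the equilibrium, with $C=K$. The sum $\sum_{i\in K}U_i$ is at most $0$ in kind (a). It is negative in kind (c), by~\eqref{eq:fork} and the choice of $L$. Kind (b) has probability $0$ if $\theta=3$ or $K=\emptyset$, and otherwise gives a negative sum. Since the expected sum is nonnegative, kinds (b) and (c) have probability $0$.
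\end{proof}

\section{Conclusion \& Future Work}
We found the exact resilience and the exact collateral of RC under the payoffs of~\cite{SG}. A player who also wants censorship is no harder to tolerate than one who wants only forks. Given enough collateral, players who also want a halt can be tolerated up to the same bound, $n>3t+2k$, as players who can only crash.

\noindent\textbf{Future Work.} Our model has unbounded blocks, no participation costs and no rewards. It also assumes that a PoF suffices to collect the penalty. We do not know the exact bounds when rewards are paid from a limited budget, or whether Theorem~\ref{thm:badNE} holds for protocols with a common coin.

\begin{thebibliography}{99}\small
\bibitem{ADGH} I. Abraham, D. Dolev, R. Gonen, J. Halpern. Distributed computing meets game theory: robust mechanisms for rational secret sharing and multiparty computation. PODC 2006.
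\bibitem{VABA} I. Abraham, D. Malkhi, A. Spiegelman. Asymptotically optimal validated asynchronous Byzantine agreement. PODC 2019.
\bibitem{AL} Y. Aumann, Y. Lindell. Security against covert adversaries: efficient protocols for realistic adversaries. TCC 2007.
\bibitem{CoBRA} Z. Avarikioti et al. CoBRA: a universal strategyproof confirmation protocol for quorum-based proof-of-stake blockchains. arXiv:2503.16783, 2025.
\bibitem{ASS} Z. Avarikioti, O. Sofikitis, C. Stefo. Playing the SMR game with existential honesty. arXiv:2611.24586, 2026.
\bibitem{BC} M. Backes, C. Cachin. Reliable broadcast in a computational hybrid model with Byzantine faults, crashes, and recoveries. DSN 2003.
\bibitem{BLR} E. Budish, A. Lewis-Pye, T. Roughgarden. The economic limits of permissionless consensus. arXiv:2405.09173, 2024.
\bibitem{CKPS} C. Cachin, K. Kursawe, F. Petzold, V. Shoup. Secure and efficient asynchronous broadcast protocols. CRYPTO 2001.
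\bibitem{CKS} C. Cachin, K. Kursawe, V. Shoup. Random oracles in Constantinople: practical asynchronous Byzantine agreement using cryptography. PODC 2000.
\bibitem{Simplex} B. Chan, R. Pass. Simplex consensus: a simple and fast consensus protocol. TCC 2023.
\bibitem{CL} H. Chung, C.-D. Liu-Zhang. Too late to slash: coordinating a risk-free equivocation attack. arXiv:2609.30509, 2026.
\bibitem{Polygraph} P. Civit, S. Gilbert, V. Gramoli. Polygraph: accountable Byzantine agreement. ICDCS 2021.
\bibitem{DLS} C. Dwork, N. Lynch, L. Stockmeyer. Consensus in the presence of partial synchrony. J. ACM 35(2), 1988.
\bibitem{LNRZ} A. Lewis-Pye, J. Neu, T. Roughgarden, L. Zanolini. Accountable liveness. arXiv:2504.12218, 2025.
\bibitem{MNR} D. Malkhi, K. Nayak, L. Ren. Flexible Byzantine fault tolerance. CCS 2019.
\bibitem{MR} A. Momose, L. Ren. Multi-threshold Byzantine fault tolerance. CCS 2021.
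\bibitem{STAKE} Z. Naderi, V. Gramoli. STAKE: preventing a colluding majority from double spending. arXiv:2610.01169, 2026.
\bibitem{NTT} J. Neu, E. N. Tas, D. Tse. The availability-accountability dilemma and its resolution via accountability gadgets. arXiv:2105.06075, 2021.
\bibitem{TRAP} A. Ranchal-Pedrosa, V. Gramoli. TRAP: the bait of rational players to solve Byzantine consensus. arXiv:2105.04357, 2021.
\bibitem{Basilic} A. Ranchal-Pedrosa, V. Gramoli. Basilic: resilient optimal consensus protocols with benign and deceitful faults. arXiv:2204.08670, 2022.
\bibitem{SNARE} A. Ranchal-Pedrosa, B. Marsh. SNARE: a TRAP for rational players to solve Byzantine consensus in the $5f+1$ model. arXiv:2603.23458, 2026.
\bibitem{SG} V. Srivastava, S. Gujar. Towards rational consensus in honest majority. arXiv:2405.07557, 2024.
\bibitem{WYF} F. Wang, J. Yu, Z. Fang. Towards achieving incentive guarantees for proof-of-stake BFT consensus. arXiv:2612.30737, 2026.
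\end{thebibliography}

\appendix

\section{Proof for Theorem~\ref{thm:badNE}}\label{app:ne}
\begin{proof}
The hypotheses give $1\le 2h-n\le t-2$, so $t\ge3$. Choose sets $H_1,H_2$ of size $h$ that together cover all players. Then $|H_1\cap H_2|=2h-n\le t-2$. For $j=1,2$, divide the complement of $H_j$ into $T_j$ of size $t$ and $K_j$ of size $k$, with all of $K_j$ of type $1$. Let $\Gamma_j(a)$ be the game in which $T_j$ does nothing, every message takes time $\Delta$, and the only input is an initial transaction $a$ given to everyone.

Call $\Gamma_j(a)$ \emph{rescuable} if some $i\in K_j$ has a strategy such that, when $K_j\setminus\{i\}$ abstains, all of $H_j$ output a round-$0$ block with positive probability. Whatever strategy $i$ uses, Claim~\ref{cl:delay} applies with $D=\{i\}$. So a.s.\ there is no fork in $H_j$, and every round-$0$ block output there contains $a$.

Suppose that some $\Gamma_j(a)$ is not rescuable. Then a.s.\ every round is in state $\sigma_{NP}$, both when all of $K_j$ abstain and after any unilateral deviation. When all abstain, none is convicted, by Claim~\ref{cl:delay}. Each gets $-G$, and a unilateral deviation gives at most $-G$. This is the required equilibrium.

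It remains to show that the games cannot all be rescuable. Suppose that they are. Fix $a$, and let $i_1$ rescue $\Gamma_1(a)$. By~\eqref{eq:fresh} there is $b$ such that, with positive probability, all of $H_1$ output a round-$0$ block without $b$ in this run. Let $i_2$ rescue $\Gamma_2(b)$. With positive probability, all of $H_2$ output a round-$0$ block containing $b$ in that run. Choose a time $z$ by which each of these two events has positive probability.

The active players of run $j$ are $H_j\cup\{i_j\}$. Since $i_1\in H_2\setminus H_1$ and $i_2\in H_1\setminus H_2$, the players active in both runs form the set
\[
T=(H_1\cap H_2)\cup\{i_1,i_2\},\qquad |T|\le t .
\]
Make this set byzantine and all other players honest. Each member of $T$ plays its two roles separately, with independent randomness. Give $a$ to $H_1\setminus T$ and $b$ to $H_2\setminus T$, and hold messages between these sets until $\mathrm{GST}>z$. Each of the two sets has $n-h-1=t+k-1\ge1$ members.

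Up to time $z$ the two runs take place side by side. They are independent, because there is no common coin. So both events occur together with positive probability, and then two honest players output different blocks. This contradicts (R1).
\end{proof}

\section{Proof for Theorem~\ref{thm:dom}}\label{app:dom}
\begin{proof}
Put $g=t+k-1$. Since $3g\ge n=g+h+1\ge g+3$, we have $g\ge2$. Suppose that following $\Pi$ is always a best response for a player of type $1$.

\emph{Step 1.} Let $F$ be a set of at most $g$ players, and let $i\notin F$. Choose $T$ and $K$ with $T\cup K=F\cup\{i\}$, where $i\in K$ has type $1$. Consider any inputs, schedule and strategy of $F$. Let $u$ be the expected utility of $i$ when it follows $\Pi$ against this attack. We claim that $u=0$.

If $F$ follows $\Pi$ instead, $i$ gets $0$. Let $F$ and the adversary choose between these two behaviours according to whether $i$ sends a signal on the side channel at the start. If $u\ne0$, let the signal select the behaviour that $i$ prefers. The honest players do not see the signal, so it causes no conviction. Signalling and then running $\Pi$ is thus strictly better for $i$ than following $\Pi$, a contradiction.

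\emph{Step 2.} Let $|S|\le g$ and $i\notin S$, and apply Step 1 to $E(S,a)$ with $F=S$. By Claim~\ref{cl:delay} there is a.s.\ no fork, so no round pays $i$ a positive amount. Since $u=0$, round $0$ is a.s.\ in state $\sigma_0$. So all players outside $S\cup\{i\}$ output a round-$0$ block. Using two different choices of $i$ shows that $S$ is dispensable.

\emph{Step 3.} Choose disjoint nonempty sets $A,B$, each of size at most $g$, with $|A|+|B|=\min\{n,2g\}\ge3$. The remaining set $M$ has at most $g$ players. Pick $p\in A$, $p'\in B$ and a third player $i\in A\cup B$. With $F=M$, the attack of Claim~\ref{cl:split} gives $u\ge(1-2\varepsilon)G$. This is positive for $\varepsilon<1/2$, contradicting Step 1.
\end{proof}

\section{Proof for Claim~\ref{cl:progress}}\label{app:progress}
\begin{proof}
Let $W$ be the set of players outside the fixed set, so $|W|\ge q$. By induction on $r$, assume that all of $W$ enter round $r$. If one of them outputs a block for round $r$, its decision proof makes all of them output one. Any coin needed to check that proof has been drawn, and so reaches everyone. It therefore suffices to show that the event $\mathcal E$, that no member of $W$ outputs in round $r$, has probability $0$. On $\mathcal E$, all of $W$ stay in round $r$ forever.

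\emph{Step 1: on $\mathcal E$, all of $W$ enter and close every view.} They enter view $1$ because they receive each other's lists. Suppose that they all enter view $v$.

In timer mode they all close $v$. In coin mode, suppose that the coin $(r,v)$ is never drawn. Then no member of $W$ signs $\bot$ in view $v$. Each $j\in W$ makes exactly one proposal for $v$, and all of $W$ vote for it. So $j$ broadcasts a prepared bundle, all of $W$ sign its block in the commit slot, and $j$ broadcasts a finished bundle. Every member of $W$ thus obtains finished bundles for $q$ lanes and requests the coin. The coin is then drawn, a contradiction. So it is drawn, and all of $W$ close $v$.

If some member of $W$ has signed a block in $(r,v,\lambda_v,\com)$ when it closes $v$, it enters view $v+1$. Its proposal then brings all of $W$ into that view. Otherwise all of $W$ broadcast signatures on $\bot$. These form a certificate, and again all of $W$ enter view $v+1$.

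\emph{Step 2: timer mode.} Suppose that $\mathcal E$ occurs. Let $z\ge\mathrm{GST}$ be a time by which all of $W$ have entered round $r$. Choose $v>z+4\Delta$ with $\lambda_v\in W$. Let $e$ be the first time at which a member of $W$ enters view $v$. No member of $W$ closes $v$ before time $e+v$.

The leader enters $v$ by time $e+z+\Delta$. Its proposal reaches $W$ by $e+z+2\Delta$, and the votes reach it by $e+z+3\Delta$. Its prepared bundle reaches $W$ by $e+z+4\Delta<e+v$. So all of $W$ sign its block in the commit slot, and the leader obtains a decision proof. This contradicts $\mathcal E$.

\emph{Step 3: coin mode.} Since $q>d$, the coin $(r,v)$ is drawn only after a member of $W$ has requested it. That member has checked a $v$-ticket, so the coins of all earlier views have already been drawn. Let $\Phi_v$ be a set of $q$ lanes for which the first such member held finished bundles when it made its request. This set is determined before the draw. Conditional on the history up to the draw, $\lambda_v\notin\Phi_v$ therefore has probability $d/n<1/2$.

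If $\lambda_v\in\Phi_v$, that member holds a decision proof as soon as it learns the coin, so $\mathcal E$ fails. By Step 1, on $\mathcal E$ every coin of round $r$ is drawn, and so $\lambda_v\notin\Phi_v$ for all $v$. Hence $\Pr[\mathcal E]\le2^{-N}$ for every $N$, and $\Pr[\mathcal E]=0$.
\end{proof}

\end{document}
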